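# Almost Sure Settling by Probability Control under Unknown Delays: A Local Dissipativity Condition

Claude

*Autonomous unpublished manuscript*

*Abstract* – **We study a dissipative linear plant in feedback with independent stochastic actuators whose outputs are 0 or ±1. Tsumura, Nguyen, Wakayama and Hara showed that a storage function does not increase in expectation if the dead zones of the actuators satisfy a network-wide matrix inequality. We prove that, if the firing probabilities stay below one, the strict form of the diagonal of this inequality already makes all actuators stop almost surely. For plants with no unit-circle eigenvalue other than 1, this remains true under unknown, time-varying and possibly unbounded delays whose conditional tails are dominated by one distribution of finite mean. On every connected manufacturing network the critical dead zone is 1/2, and a design that knows a bound on the mean delay has an expected number of unsettled steps at most linear in that bound. The hypothesis of those authors on delay uncertainty, read as convergence to the dead zone, holds for their two non-saturating normalizers and fails for the saturating one.**

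## I. Introduction

Large scale systems are often driven by many small actuators that act in discrete units and at random times. Vehicles carrying material through a factory and household loads taking part in demand response are two examples. A distributed controller cannot schedule each of these actions, but it can adjust their probabilities.

Tsumura, Nguyen, Wakayama and Hara [1] called this *probability control* and analyzed it by dissipativity [2]. Their main result [1, Prop. 5] says that a storage function is a supermartingale when the passivity indices of the actuators satisfy a matrix inequality. They applied it to cyclic manufacturing systems, using a compensator when the transportation delays are constant and known. From simulations they conjectured that the compensator may instead be tuned to an upper bound of the delay, and they left randomly varying delays open.

This leads to three questions. (i) Does the closed loop converge, and how small can the dead zones be? (ii) What must the controller know about the delays? (iii) How long does convergence take?

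Our idea is to treat delays, stable modes and compensator errors together, as a fading *echo* of past actuator events. The main result, Proposition 5, shows that this echo does not enter the condition for almost sure settling, as long as no actuator fires with probability one. Only one scalar inequality per actuator remains. Proposition 6 extends the supermartingale inequality of [1] to plants with echo and gives quantitative bounds. Both results assume conditionally independent actuators. Table 1 lists the consequences for manufacturing systems.

Table 1: Results for manufacturing systems. Here $D$ bounds the mean delay as in Assumption (D) below. Orders in $D$ are for a fixed network, dead zone and initial state.

| Design | Network | Delay | Dead zone | Conclusion |
|---|---|---|---|---|
| [1], first procedure | cycle, common gain $h$ | none | $\ge 1/(1-h)>1$ | supermartingale |
| [1], second procedure | cycle, common gain $h$ | constant, known | at least 2 | supermartingale |
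| Procedure 1 | connected | (D), $D$ unknown | $>1/2$ | almost sure settling |
| Procedure 2 | connected | (D), $D$ known | $>1/2$ | $O(1)$ shipments and $O(D)$ unsettled steps in expectation |
| Procedure 3 | connected | (D), $D$ unknown | $>1/2$ | $O(D\log D)$ shipments in expectation |

Stochastic dissipativity in discrete time has been developed further in [3] and [4]. The matrix inequalities of [4] cover random input delays that are bounded and i.i.d. with a known distribution. Mean square stability of Lur'e networks with random links is studied in [5]. In these works the randomness is exogenous, whereas here it is the control variable.

A close deterministic result is that of De Persis and Frasca [6], who obtain finite-time practical consensus with ternary controllers. Their delay result [6, Prop. 2] requires a dead zone larger than four times the product of the largest degree and the largest delay. Self-oscillations of delayed relays with a dead zone are analyzed in [7]. Finite termination is known for quantized gossip [8], for partially asynchronous integer load balancing [9], and for integer weight balancing with delays and packet drops [10]. These three results concern exchange protocols, with no dynamical plant in the loop.

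Several of our tools come from elsewhere. Adding the goods in transit to the stock is the classical inventory position, a form of Artstein's reduction [11]. Using inertia to isolate single moves is the standard argument for learning in potential games [12], [13]. Here it has to be combined with a recurrence argument, since the state and the delays are unbounded. Lyapunov functions with tail-weighted memory are used for asynchronous algorithms in [14]. Gains inversely proportional to the age of the information appear in [15], and Procedure 3 is a back-off rule of the kind studied in [16].

Section II describes the manufacturing model. Section III proves the general results, and Section IV turns them into design procedures. Section V tests their sharpness, and Section VI concludes.

## II. Motivating Example

We work with a filtration $(\mathcal F_t)$ in which $\mathcal F_0$ is trivial, and write $E_t$, $P_t$ for conditioning on $\mathcal F_t$. Absolute values and inequalities of vectors are componentwise. The Euclidean norm is $\|\cdot\|$, and $\preceq$ is the semidefinite order.

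### A. Stock level dynamics

There are $N\ge2$ production processes (PPs) and $M$ routes. Route $k=(i\to j)$, with $i\ne j$, leads from the output buffer of PP $i$ to the input buffer of PP $j$. The underlying undirected graph is connected, and at most $\Delta$ routes meet any PP. The stock levels $x^i=[x^i_I\ \ x^i_O]^T$ obey

$$x^i(t+1)=\begin{bmatrix}1-h^i&h^i\\h^i&1-h^i\end{bmatrix}x^i(t)+\begin{bmatrix}\sum_{k\text{ into }i}a_k(t)\\-\sum_{k\text{ out of }i}z_k(t)\end{bmatrix},\qquad 0<h^i<1. \tag{1}$$

Here $z_k(t)$ is the amount dispatched on route $k$, and $a_k(t)$ is the amount that arrives. As in the propositions of [1], stock levels are unconstrained, negative shipments are allowed, and there is no external flow. The controller of route $k=(i\to j)$ reads

$$y_k(t)=x^i_O(t)-x^j_I(t). \tag{2}$$

### B. Stochastic actuators

Given $\mathcal F_t$, the $z_k(t)$ are independent, and

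$$z_k(t)=\begin{cases}\operatorname{sign}y_k(t)&\text{with probability }p_k(t)=f_k(|y_k(t)|),\\0&\text{otherwise.}\end{cases} \tag{3}$$

Actuator $k$ *fires* when $z_k(t)\neq0$. The total number of firings, or shipments, is $S=\sum_{t\ge0}\|z(t)\|_1$.

**Definition 1**: A law $f:[0,\infty)\to[0,1]$ has *dead zone* $\delta>0$ if it is nondecreasing, zero on $[0,\delta)$ and positive on $(\delta,\infty)$. It is *non-saturating* if $f(s)<1$ for all $s$.

The hyperbolic tangent and arctangent normalizers [1, (33-a), (33-b)] are non-saturating for every gain. The piecewise linear normalizer [1, (33-c)] saturates.

### C. Transportation delays

A shipment dispatched on route $k$ at step $\tau$ has an integer delay $d_k(\tau)\ge0$. The arrivals and the net amount in transit are

$$a_k(t)=\sum_{\tau:\ \tau+d_k(\tau)=t}z_k(\tau),\qquad g_k(t)=\sum_{\tau:\ \tau<t\le\tau+d_k(\tau)}z_k(\tau). \tag{4}$$

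Thus $g(t+1)=g(t)+z(t)-a(t)$. The dispatches and arrivals of step $t$ are $\mathcal F_{t+1}$-measurable. Unless stated otherwise, nothing is dispatched before $t=0$.

**Assumption (D)**: There are $\mathcal F_{\tau+1}$-measurable integer caps $\bar d_k(\tau)\ge d_k(\tau)$ and a nonnegative integer random variable $d^*$ with $E d^*\le D<\infty$ such that

$$P\big(\bar d_k(\tau)\ge j\mid\mathcal F_\tau,z(\tau)\big)\le P(d^*\ge j)\quad\text{for all }k,\tau,j. \tag{5}$$

This covers i.i.d. delays of finite mean, even with infinite variance. It also covers bounded delays chosen by an adversary who watches the system. Shipments may overtake each other.

### D. Discussion

For the actuator (3), the passivity condition $E_t[z_ky_k]\ge\delta_kE_t[z_k^2]$ of [1] says exactly that $f_k$ vanishes on $(0,\delta_k)$. The passivity index is therefore the dead zone, and it limits the accuracy of balancing. The condition of [1, Prop. 5] is

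$$\operatorname{diag}\{\delta_k\}\succeq W_0:=L^T\operatorname{diag}\{\gamma^iI\}L, \tag{6}$$

where $L$ is the interconnection matrix and $\gamma^i$ is the passivity shortage of the $i$th subsystem. It guards against all actuators firing together at the worst moment. The next section shows that random actuators can do without this protection.

## III. Dissipativity Approach with Fading Echo

### A. Definitions and preliminary result

In this section the plant is any system with an $\mathcal F_t$-measurable output $y(t)\in\mathbb R^M$. It is driven by an $\mathcal F_{t+1}$-measurable vector $z(t)$ whose components are independent given $\mathcal F_t$. For each fixed $t$, the variables $y(t)$ and $z(t)$ and the storage $V(t)$ below are assumed bounded. We put $p(t)=E_t|z(t)|$, in agreement with (3).

**Definition 2**: An *echo of length* $\mu>0$ is a process

$$r_k(t)=r^0_k(t)+\sum_{\tau=0}^{t-1}|z_k(\tau)|\,\phi_k(\tau,t-\tau),\qquad k=1,\dots,M, \tag{7}$$

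with the following properties. The sequence $r^0_k\ge0$ is deterministic, nonincreasing and square summable. The weights $\phi_k(\tau,j)\in[0,1]$ are $\mathcal F_{\tau+1}$-measurable and nonincreasing in $j$. Finally, there are constants $q_j$ with

$$E\big[\phi_k(\tau,j)\mid\mathcal F_\tau,z(\tau)\big]\le q_j,\qquad\sum_{j\ge1}q_j\le\mu. \tag{8}$$

For instance, under (D) and for $0\le\rho<1$, with $0^0=1$, we may take

$$\phi_k(\tau,j)=\rho^{(j-1-\bar d_k(\tau))^+},\qquad \mu=D+\frac1{1-\rho}. \tag{9}$$

Indeed, this weight is nondecreasing in the cap. Hence (8) holds with $q_j=E\rho^{(j-1-d^*)^+}$, and these numbers sum to $Ed^*+1/(1-\rho)$.

**Definition 3**: Let $W$ be a symmetric matrix and $K$ a matrix with nonnegative entries. The plant is *$(W,K)$ dissipative* with echo $r$ if there is an adapted storage $V(t)\ge0$ such that

$$V(t+1)-V(t)\le-z^T(t)y(t)+z^T(t)Wz(t)+|z(t)|^TKr(t). \tag{10}$$

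It is *regular* if, for some integer $\nu\ge0$ and some nondecreasing function $\alpha:[0,\infty)\to[0,\infty)$,

$$V(t)\le\alpha(Z(t)),\qquad\|y(t)\|_1\le\alpha\big(V(t)+\|r(t)\|_1\big), \tag{11}$$

where $Z(t)=\sum_{j=0}^{\nu}\big(\|y(t+j)\|_1+\|r(t+j)\|_1\big)$.

Definition 3 does not require linearity. To see that it includes the plants of [1], consider a system

$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t) \tag{12}$$

that has a nonnegative storage function for the supply rate $u^Ty+u^TW_0u$. The interconnected plant of [1, Prop. 5] has this property with $W_0$ as in (6). We exclude direct feedthrough, so that $y(t)$ is available before $z(t)$ is drawn. Split $B=B_0+B_1$ and delay the second part:

$$x(t+1)=Ax(t)-B_0z(t)-B_1a(t),\qquad y(t)=Cx(t),\qquad z(t)\in\{0,\pm1\}^M. \tag{13}$$

**Proposition 4**: Suppose that there is no delay ($B_1=0$), or that (D) holds and $A$ has no unit-circle eigenvalue other than 1. Then (13) is $(W,K)$ dissipative and regular, for some $K$ and some echo. The matrix $W$ does not depend on the delays and satisfies $0\preceq W\preceq W_0$.

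**Proof**: *Normalization.* Let $V_a(x)$ be the available storage of (12), that is, the supremum of $-\sum_{t<T}(u^Ty+u^TW_0u)$ over all horizons $T\ge0$ and all inputs, starting from $x$ [2]. It is bounded by the given storage, and it satisfies the dissipation inequality by dynamic programming. It is a quadratic form, being a finite increasing limit of partial maxima of quadratic forms.

Both $V_a$ and $y$ depend only on the observable part of the state, so we may assume that $(C,A)$ is observable. If $V_a(x)=0$, the dissipation inequality gives $V_a(Ax)=0$. Applying it to all multiples of $x$ also gives $Cx=0$. By observability, $x=0$. We can thus choose coordinates in which

$$\tfrac12\|Ax+Bu\|^2-\tfrac12\|x\|^2\le u^TCx+u^TW_0u. \tag{14}$$

*Splitting.* By (14), $A$ is a contraction. Let $\Pi$ be the orthogonal projection onto the subspace

$$X=\{x:\|A^tx\|=\|x\|\text{ for all }t\}=\bigcap_t\ker\big(I-(A^t)^TA^t\big).$$

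The matrix $A$ maps $X$ isometrically onto itself, and $A^TAx=x$ on $X$. Hence $A^TX=X$, and $\Pi$ commutes with $A$. The real and imaginary parts of any eigenvector with a unimodular eigenvalue lie in $X$. Therefore $\|A^j(I-\Pi)\|\le c\rho^j$ for some $c$ and some $\rho\in(0,1)$.

For $x\in X$, inequality (14) reads $u^T(B^TA-C)x\le u^T(W_0-\frac12B^TB)u$. Scaling $x$ shows that $C=B^TA$ on $X$, and taking $x=0$ shows that $\frac12B^TB\preceq W_0$. We put $W=\frac12B^T\Pi B$, so that $0\preceq W\preceq W_0$.

*Storage.* Under the second hypothesis, $A$ is orthogonal on $X$ with all eigenvalues equal to 1, so it is the identity there. Thus $A\Pi B_1=\Pi B_1$ under either hypothesis. It follows that $\xi=\Pi(x-B_1g)$ satisfies

$$\xi(t+1)=A\xi(t)-\Pi Bz(t).$$

With $V=\frac12\|\xi\|^2$ and $e=y-C\xi$, we obtain

$$V(t+1)-V(t)=-z^Ty+z^TWz+z^Te,\qquad e=C\Pi B_1g+C(I-\Pi)x .$$

Consider a firing of age $j$ and delay $d$. It appears in $g$ only if $j\le d$. Its contribution to $(I-\Pi)x$ is at most a constant times $\rho^{j-1}+\mathbf 1_{\{j>d\}}\rho^{j-1-d}$. Both contributions are bounded by a constant times the weight (9), where the caps are zero if there is no delay. Taking $r_k^0(t)=\rho^t\|x(0)\|$ and a matrix $K$ with large enough entries gives $|e|\le Kr$. This proves (10).

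*Regularity.* For each fixed $j$, the vectors $CA^j\xi(t)$ and $y(t+j)-e(t+j)$ differ by a uniformly bounded amount. Observability then gives the first inequality of (11). The second follows from $y=C\xi+e$. ∎

### B. Almost sure settling

We use two standard facts [17]. Lévy's zero-one law says that $P_t(F)\to\mathbf 1_F$ almost surely for every event $F\in\sigma(\bigcup_t\mathcal F_t)$. The conditional Borel–Cantelli lemma says that, for events $F_t\in\mathcal F_{t+1}$, almost surely $\sum_t\mathbf 1_{F_t}<\infty$ if and only if $\sum_tP_t(F_t)<\infty$.

**Proposition 5 (main result)**: Let the plant be $(W,K)$ dissipative and regular. Let the actuators be (3), with non-saturating laws whose dead zones satisfy

$$\delta_k>W_{kk},\qquad k=1,\dots,M. \tag{15}$$

Then, almost surely, $S<\infty$ and $\limsup_t|y_k(t)|\le\delta_k$ for every $k$.

Neither $K$, nor the echo, nor the off-diagonal part of $W$ appears in (15). For the plants of Proposition 4, it is enough that $\delta_k>(W_0)_{kk}$.

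**Proof**: By (15), we can fix $\eta,\zeta>0$ with $\delta_k-W_{kk}-\zeta\max_lK_{kl}\ge\eta$ for all $k$. Then (10) has two consequences.

- (a) $V$ does not increase at a step with no firing.
- (b) $V$ decreases by at least $\eta$ at a step with exactly one firing and $\|r\|_1\le\zeta$.

*Step 1: recurrence.* By (8), $E\|r(t)\|_1\le\|r^0(0)\|_1+M\mu$. With $c_0=\min_kf_k(\delta_k+1)>0$, we also have

$$E_t[z^Ty]=\sum_kf_k(|y_k|)|y_k|\ge c_0\Big(\|y\|_1-\sum_k(\delta_k+1)\Big).$$

Take expectations in (10), sum over $t<n$, and use $V\ge0$. This gives $\sum_{t<n}E\|y(t)\|_1=O(n)$, and hence $\sum_{t<n}EZ(t)=O(n)$. So there are a constant $c_1$ and an infinite set $\mathcal T$ of times with $EZ(t)\le c_1$ for $t\in\mathcal T$.

For $s\ge t$, let $r(s|t)$ be the expression (7) at time $s$ with the sum restricted to $\tau<t$. It is $\mathcal F_t$-measurable and nonincreasing in $s$.

Fix $\Lambda\ge1$ and put $J=\lfloor\alpha(\Lambda)/\eta\rfloor+1$. Choose $T\ge1$ so large that

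$$\|r^0(T)\|_1+M\sum_{j>T}q_j\le\frac{\zeta}{2\Lambda},\qquad q_T\le\frac{\zeta}{4J}. \tag{16}$$

Define

$$G_t=\big\{V(t)\le\alpha(\Lambda),\ \ \|r(t)\|_1\le\Lambda,\ \ \|r(t+T|t)\|_1\le\zeta/2\big\}\in\mathcal F_t.$$

The first two requirements hold when $Z(t)\le\Lambda$. The left side of the first inequality in (16) bounds $E\|r(t+T|t)\|_1$. Markov's inequality therefore gives

$$P(G_t)\ge1-\frac{c_1+1}{\Lambda},\qquad t\in\mathcal T. \tag{17}$$

*Step 2: orderly histories.* Fix $t$, and call a step *active* if some actuator fires. For $s\ge t$, call the history on $[t,s)$ *orderly* if $G_t$ holds and the active steps in $[t,s)$ have the following properties:

- none of them precedes $t+T$, and any two are more than $T$ apart;
- at each such step $\tau$ exactly one actuator $k$ fires, and $\phi_k(\tau,T)\le\zeta/(2J)$.

At each of the first $J$ active steps of an orderly history, monotonicity of the weights gives $\|r\|_1\le\zeta/2+J\cdot\zeta/(2J)=\zeta$. By (a) and (b), $J$ active steps would make $V$ negative. An orderly history therefore has fewer than $J$ active steps.

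It also satisfies $V(s)\le\alpha(\Lambda)$ and $\|r(s)\|_1\le\Lambda+J$. By (11) and non-saturation, after any orderly history,

$$p_k(s)\le\bar p:=\max_lf_l\big(\alpha(\alpha(\Lambda)+\Lambda+J)\big)<1 .$$

Put $\vartheta=(1-\bar p)^M$. By independence, after any orderly history,

$$P_s(\text{no firing})\ge\vartheta,\qquad P_s(\text{exactly one firing})\ge\vartheta\sum_kp_k(s)\ge\vartheta\,P_s(z(s)\ne0). \tag{18}$$

*Step 3: a uniform chance of stopping.* Let $\tau_1,\tau_2,\dots$ be the successive active steps from $t$ on, with $\tau_i=\infty$ if there are fewer than $i$. Call an active step $s$ *clean* if exactly one actuator $k$ fires, $\phi_k(s,T)\le\zeta/(2J)$, and the next $T$ steps are inactive. Put

$$\mathcal A_0=G_t\cap\{\tau_1\ge t+T\},\qquad\mathcal A_i=\mathcal A_{i-1}\cap\{\tau_i=\infty\text{ or }\tau_i\text{ is clean}\}.$$

By (18), $P_t(\mathcal A_0)\ge\vartheta^T$ on $G_t$.

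The event $\mathcal A_{i-1}\cap\{\tau_i=s\}$ is the intersection of $\{z(s)\ne0\}$ with an $\mathcal F_s$-measurable event on which the history is orderly. Given this intersection, the firing is single with probability at least $\vartheta$, by (18). Given $\mathcal F_s$ and that single firing, the weight condition holds with probability at least $1/2$, by (8), (16) and Markov's inequality. The history is then still orderly, so the next $T$ steps are inactive with probability at least $\vartheta^T$.

Summing over $s$ and adding the case $\tau_i=\infty$ gives

$$P_t(\mathcal A_i)\ge\tfrac12\vartheta^{T+1}P_t(\mathcal A_{i-1}).$$

By Step 2, $\tau_J=\infty$ on $\mathcal A_J$. Hence

$$P_t(S<\infty)\ge\vartheta^T\big(\tfrac12\vartheta^{T+1}\big)^J>0\quad\text{on }G_t, \tag{19}$$

and this bound does not depend on $t$.

*Step 4: conclusion.* By (19) and Lévy's law, $S<\infty$ almost surely on the event that infinitely many $G_t$ occur. By (17), that event has probability at least $1-(c_1+1)/\Lambda$. Letting $\Lambda\to\infty$ gives $S<\infty$ almost surely.

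The conditional Borel–Cantelli lemma now gives $\sum_tf_k(|y_k(t)|)<\infty$. Since $f_k$ is nondecreasing and positive beyond $\delta_k$, we conclude that $\limsup_t|y_k(t)|\le\delta_k$. ∎

The eigenvalue restriction for delayed plants cannot be dropped. The plant $x(t+1)=-x(t)+u(t)$, $y=-x$ satisfies (14) with $W_0=1/2$. With $u(t)=-z(t-1)$, the variable $\chi(t)=(-1)^tx(t)$ obeys

$$\chi(t+1)=\chi(t)+|z(t-1)|\operatorname{sign}\chi(t-1).$$

It diverges almost surely whenever $|x(0)|$ exceeds the dead zone.

### C. Dissipation inequality

The next result allows any bounded, conditionally independent actuators. They need not be ternary or memoryless.

**Proposition 6**: Let the plant be $(W,K)$ dissipative with an echo of length $\mu$. Let $\kappa\ge\|K\|$, $\varepsilon>0$ and $\operatorname{diag}\{b_k\}\succeq W-\operatorname{diag}\{W_{kk}\}$. Put

$$\sigma_k=W_{kk}+\varepsilon,\qquad\beta_k=b_k+\kappa\mu+\frac{\kappa^2\mu}{4\varepsilon}.$$

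Then there is an adapted integrable process $\mathcal V(t)\ge V(t)$, with $\mathcal V(0)=V(0)+\frac\varepsilon\mu\sum_t\|r^0(t)\|^2$, such that

$$E_t\mathcal V(t+1)-\mathcal V(t)\le-\sum_k\Big(E_t[z_ky_k]-\sigma_kE_t[z_k^2]-\beta_kp_k^2\Big). \tag{20}$$

If $K=0$, then (20) holds with $\mathcal V=V$, $\sigma_k=W_{kk}$ and $\beta_k=b_k$.

**Proof**: Write $\bar z=E_tz(t)$. We have $b_k\ge0$ and $|\bar z|\le p$, so independence gives

$$E_t[z^TWz]=\sum_kW_{kk}E_t[z_k^2]+\bar z^T\big(W-\operatorname{diag}\{W_{kk}\}\big)\bar z\le\sum_k\big(W_{kk}E_t[z_k^2]+b_kp_k^2\big). \tag{21}$$

This settles the case $K=0$.

In general, we split the echo into a predictable part and a fluctuation. For $s\ge t$, define

$$m_k(\tau,j)=|z_k(\tau)|\phi_k(\tau,j)-E_\tau\big[|z_k(\tau)|\phi_k(\tau,j)\big],\qquad R(t,s)=r^0(s)+\sum_{\tau<t}m(\tau,s-\tau).$$

Then $r(t)=R(t,t)+\bar r(t)$, where $0\le\bar r(t)\le\sum_{\tau<t}q_{t-\tau}\,p(\tau)$. By the Cauchy–Schwarz inequality,

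$$\|\bar r(t)\|^2\le\mu Q(t),\qquad Q(t):=\sum_{\tau<t}q_{t-\tau}\|p(\tau)\|^2.$$

Young's inequality now gives

$$E_t\big[|z|^TKr\big]\le\kappa\|p\|\big(\|\bar r\|+\|R(t,t)\|\big)\le\Big(\frac{\kappa\mu}2+\frac{\kappa^2\mu}{4\varepsilon}\Big)\|p\|^2+\frac\kappa2Q(t)+\frac\varepsilon\mu\|R(t,t)\|^2. \tag{22}$$

To cancel the last two terms, set $\mathcal V=V+V_1+V_2$ with

$$V_1(t)=\frac\kappa2\sum_{\tau<t}\|p(\tau)\|^2\sum_{j\ge t-\tau}q_j,\qquad V_2(t)=\frac\varepsilon\mu\sum_{s\ge t}\|R(t,s)\|^2.$$

Directly from the definition,

$$V_1(t+1)-V_1(t)\le\frac{\kappa\mu}2\|p(t)\|^2-\frac\kappa2Q(t). \tag{23}$$

For $s>t$ we have $R(t+1,s)=R(t,s)+m(t,s-t)$. The last term has conditional mean zero. Since $\phi^2\le\phi$, it also satisfies $E_t\|m(t,j)\|^2\le q_jE_t\|z(t)\|^2$. Summing over $s$ gives

$$E_tV_2(t+1)\le V_2(t)-\frac\varepsilon\mu\|R(t,t)\|^2+\varepsilon E_t\|z(t)\|^2. \tag{24}$$

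By induction, (24) also shows that $V_2(t)$ is integrable. Combining (10) with (21)–(24) proves (20). ∎

For independent actuators, [1, Prop. 5] is the case $K=0$, $W=W_0$, $b_k=\delta_k-(W_0)_{kk}$, because $p_k^2\le E_t[z_k^2]$.

For the actuator (3), the $k$th term of the sum in (20) equals

$$p_k\big(|y_k|-\sigma_k-\beta_kp_k\big). \tag{25}$$

Delay and coupling enter only through $\beta_k$. They can therefore be offset by a gentler slope of $f_k$, with the dead zone unchanged.

## IV. Demonstration on Manufacturing Networks

### A. Dissipativity of the network

Put

$$w_i=\tfrac12(x^i_I+x^i_O),\qquad v_i=\tfrac12(x^i_I-x^i_O),\qquad\xi_i=w_i+\tfrac12\sum_{k\text{ into }i}g_k,$$

$$\rho=\max_i|1-2h^i|,\qquad\theta=\frac1{1-\rho},\qquad\mu=D+\theta.$$

Let $\bar x$ be the average of the $\xi_i(0)$. The initial storage used in [1] is

$$V_0=\tfrac12\|x(0)-\bar x\mathbf 1\|^2=\|w(0)-\bar x\mathbf 1\|^2+\|v(0)\|^2.$$

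Let $H$ be the $N\times M$ incidence matrix, whose column $k=(i\to j)$ has $-1$ in row $i$ and $+1$ in row $j$. We write $|H|$ for its entrywise absolute value.

We also allow a *compensator*. It replaces $x^i(t)$ in (2) by $C^ix^i(t)$ plus a fixed linear function of $z(t-1),\dots,z(t-d_n)$, where $C^i\mathbf 1=\mathbf 1$. The compensator [1, (41)] has this form for every nominal delay $d_n$.

**Proposition 7**: Under (D), the network (1), (2) is $(W,K)$ dissipative and regular, with an echo of length $\mu$ and

$$V=\|\xi-\bar x\mathbf 1\|^2,\qquad W=\tfrac14H^TH,\qquad K=\tfrac12|H|^T|H|,\qquad r^0_k(t)=\rho^t\big(|v_i(0)|+|v_j(0)|\big)$$

for $k=(i\to j)$. In particular, $W_{kk}=1/2$. If there is a compensator, or if finitely many shipments with fixed delays were dispatched before $t=0$, the same holds with the same $W$ and another $K$ and echo.

**Proof**: From (1) and (4),

$$\xi(t+1)=\xi(t)+\tfrac12Hz(t),\qquad v_i(t+1)=(1-2h^i)v_i(t)+\tfrac12\Big(\sum_{k\text{ into }i}a_k(t)+\sum_{k\text{ out of }i}z_k(t)\Big). \tag{26}$$

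Hence $V(t+1)-V(t)=-z^Ty+z^TWz+z^Te$, where $e=y+H^T\xi$. Since $y_k=w_i-w_j-v_i-v_j$,

$$|e_k|\le\big(|\xi_i-w_i|+|v_i|\big)+\big(|\xi_j-w_j|+|v_j|\big).$$

A shipment of age $n$ and delay $d$ contributes at most $\frac12\rho^{n-1}$ to the bracket of its sender. It contributes at most $\frac12\rho^{(n-1-d)^+}$ to the bracket of its receiver. With the weights (9), this gives $|e|\le r^0+K(r-r^0)\le Kr$, because $K_{kk}=1$. So (10) holds.

The average of $\xi$ is constant and the graph is connected, so $V$ is bounded by a constant times $\|H^T\xi\|^2=\|y-e\|^2$. Together with $y=e-H^T\xi$, this gives (11).

A compensator changes $e_k$ by at most a constant times $|v_i|+|v_j|+\sum_{n=1}^{d_n}\|z(t-n)\|_1$. This is absorbed by adding $d_n$ to the caps and enlarging $K$. The effect of finitely many earlier shipments is absorbed by adding to $r^0_k$ a term $c\rho^{(t-t_0)^+}$, with $c$ and $t_0$ large. ∎

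### B. Design without knowledge of the delay

**Procedure 1**

On each route, use any non-saturating law with dead zone $\delta_k>1/2$. A compensator is optional, and its nominal delay is arbitrary.

**Proposition 8**: Under (D) and Procedure 1, the following holds almost surely. Only finitely many shipments are made, and both stock levels of PP $i$ converge to a common limit $w_i^\infty$. The limits have average $\bar x$, and $|w_i^\infty-w_j^\infty|\le\delta_k$ on every route $k=(i\to j)$.

**Proof**: Propositions 5 and 7 give $S<\infty$. After the last arrival, $w=\xi$ is constant and has average $\bar x$, and $v\to0$ by (26). Thus $y_k\to w_i^\infty-w_j^\infty$, and Proposition 5 bounds this limit. ∎

In particular, the hypothesis of [1, Sec. V-D] holds, in the sense of almost sure convergence to the dead zone, for the normalizers (33-a) and (33-b). The nominal delay need not even be an upper bound.

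### C. Design with a bound on the mean delay

In the remainder of Section IV there is no compensator. For $0<\varepsilon\le1/2$, put

$$\beta=\Delta^2\mu/\varepsilon .$$

The matrix $K$ is symmetric with row sums at most $\Delta$. The off-diagonal absolute row sums of $W$ are at most $\Delta/2$. So Proposition 6 applies with $\kappa=\Delta$ and $b_k=\Delta/2$, and then $\beta_k\le\beta$. Moreover, $\sum_t\|r^0(t)\|^2\le2\Delta\theta\|v(0)\|^2$. By (25), we obtain

$$E_t\mathcal V(t+1)-\mathcal V(t)\le-\sum_kp_k\big(|y_k|-\tfrac12-\varepsilon-\beta p_k\big),\qquad\mathcal V(0)\le\Delta V_0. \tag{27}$$

**Procedure 2**

Choose $0<\varepsilon\le1/2$. On each route, use the ramp

$$f(s)=\min\big\{1,\ (s-\tfrac12-2\varepsilon)^+/\beta\big\}.$$

This law does not depend on $N$ or $M$. Call a step *settled* if no shipment is in transit, $|x^i_I-x^i_O|\le\varepsilon$ for all $i$, and $|y_k|\le\frac12+3\varepsilon$ for all $k$. Let $U$ be the number of steps $t\ge0$ that are not settled.

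**Proposition 9**: Under (D) and Procedure 2, $\mathcal V$ is a supermartingale, and

$$ES\le\frac{\Delta V_0}{\varepsilon},\qquad EU\le\frac{2\Delta^3(D+\theta)V_0}{\varepsilon^3}+\frac{2\theta\|v(0)\|_1}{\varepsilon}. \tag{28}$$

The conclusion of Proposition 8 holds with $\delta_k=\frac12+2\varepsilon$.

**Proof**: If $p_k>0$, then $|y_k|\ge\frac12+2\varepsilon+\beta p_k$. So the drift in (27) is at most $-\varepsilon\sum_kp_k$. Summing over $t$ gives the bound on $ES$. In particular, $S$ and $\sum_tp_k(t)$ are almost surely finite, and convergence follows as in Proposition 8.

We count the three kinds of unsettled steps.

- By (5), the expected number of steps with a shipment in transit is at most $D\cdot ES$.
- By (26), $\sum_t\|v(t)\|_1\le\theta(\|v(0)\|_1+S)$. So at most $2\theta(\|v(0)\|_1+S)/\varepsilon$ steps have $2|v_i|>\varepsilon$ for some $i$.
- If $|y_k|>\frac12+3\varepsilon$, then $p_k\ge\varepsilon/\beta$. The expected number of such steps is therefore at most $(\beta/\varepsilon)ES$.

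Since $D+2\theta/\varepsilon\le\beta/\varepsilon$, adding the three bounds gives (28). ∎

The bound on the number of shipments does not depend on the delay. The linear order of $EU$ in $D$ is optimal, since a single shipment with delay $D$ already causes $D$ unsettled steps.

### D. Design with one counter per route

Section V shows that Procedure 1 can take a time exponential in $D$. One integer of memory per route avoids this, with no knowledge of $D$, $\Delta$ or the $h^i$.

**Procedure 3**

Choose $\delta>1/2$, and let $S_k(t)$ be the number of shipments on route $k$ before step $t$. In (3), use $p_k(t)=1/(1+S_k(t))$ if $|y_k(t)|\ge\delta$, and $p_k(t)=0$ otherwise.

**Proposition 10**: Let $\varepsilon=\min\{\frac12,\frac13(\delta-\frac12)\}$. Under (D) and Procedure 3,

$$ES\le\hat S:=\frac1\varepsilon\Big(\Delta V_0+M\beta\big(1+\ln(\beta/\varepsilon)\big)\Big),$$

and the conclusion of Proposition 8 holds with $\delta_k=\delta$. For $0<\eta<1/2$, with probability at least $1-2\eta$, at most $\lceil\hat S/\eta\rceil^2/\eta$ steps have $\max_k|y_k|\ge\delta$.

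**Proof**: The drift in (27) is at most $-\varepsilon\sum_kp_k+\sum_kp_k(\beta p_k-\varepsilon)^+$. The $n$th shipment on a route is made at a step with $p_k=1/n$. Hence

$$E\sum_tp_k(\beta p_k-\varepsilon)^+=E\sum_t|z_k|(\beta p_k-\varepsilon)^+\le\sum_{n\le\beta/\varepsilon}\frac\beta n\le\beta\big(1+\ln(\beta/\varepsilon)\big).$$

Summing (27) gives $ES\le\hat S$. Almost surely, $S_k(t)$ is then bounded and $\sum_tp_k(t)<\infty$, so eventually $|y_k|<\delta$. Convergence follows as before.

Let $n=\lceil\hat S/\eta\rceil$, so that $P(S\ge n)\le\eta$. Consider the steps that begin with fewer than $n$ shipments made and with $\max_k|y_k|\ge\delta$. Each is active with conditional probability at least $1/n$, and at most $n$ of them are active. Their expected number is thus at most $n^2$, and Markov's inequality completes the proof. ∎

## V. Verification of Sharpness

We test the conditions above on three examples that can be analyzed exactly.

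### A. Test 1: Dead zone below 1/2

**Proposition 11**: Take any connected network, any finite delays, and any laws with dead zones $\delta_k<1/2$. Start from $x^1=[\frac12\ \ \frac12]^T$ and $x^i=0$ for $i\ne1$. Then $S=\infty$ almost surely.

**Proof**: On $\{S<\infty\}$, the limits $w_i^\infty$ exist, lie in $\frac12\mathbb Z$ and have sum $\frac12$. Almost surely on this event, the conditional Borel–Cantelli lemma gives $|w_i^\infty-w_j^\infty|\le\delta_k<\frac12$ on every route. All the limits are then equal to $1/(2N)$, which is not in $\frac12\mathbb Z$. ∎

Together with Proposition 8, this identifies $1/2$ as the critical common dead zone.

### B. Test 2: Steep law and long delay

Take three PPs, numbered 0, 1, 2, with routes $1\to0$ and $2\to0$, gains $h^i=1/2$ and no compensator.

**Proposition 12**: Suppose that both laws are nondecreasing and satisfy $f_k(R)\ge p_0>0$ for an integer $R\ge1$. Let $D$ be an even integer with $p_0D\ge32R$. There are an initial state with $V_0=6R^2$ and causally chosen delays bounded by $D$ for which

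$$ES\ge2R\,e^{p_0D/16},\qquad EU\ge\tfrac14e^{p_0D/16}.$$

If $p_0=1$, then $S=\infty$.

**Proof**: Start from $v=0$, $w_0=-2R$ and $w_1=w_2=R$. At all times,

$$w_0+w_1+w_2+\tfrac12(g_1+g_2)=0. \tag{29}$$

Divide time into periods of $T=D/2$ steps. Deliveries take place only in the last step of a period, so $w_0$ is constant within a period. Consider a period that begins with $w_0=-2R$ and $w_1,w_2\in[R,3R]$. Put $\ell_i=w_i+2R\in\frac12\mathbb Z$ for $i=1,2$.

Since $h^i=1/2$, we have

$$x^i_O(t)=w_i(t)-\tfrac12z_i(t-1),\qquad x^0_I(t)=w_0(t)+\tfrac12\big(a_1(t-1)+a_2(t-1)\big).$$

Thus $|y_i-\ell_i|\le\frac12$ after the first step of the period. At the first step we still have $y_i\ge\ell_i-\frac12$, because in our construction the preceding delivery, if any, lowered $w_0$.

While $\ell_i>R$, it cannot increase, and it falls by $\frac12$ with probability at least $p_0$. At most $8R$ such falls bring it to $R$. It then stays in $[-R,R]$ for the rest of the period, since $y_i>0$ at $\ell_i=R$ and $y_i<0$ at $\ell_i=-R$.

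Call the period *successful* if it ends with $|\ell_1|,|\ell_2|\le R$. A binomial variable of mean $m$ is at most $m/2$ with probability at most $e^{-m/8}$, by the Chernoff bound. Since $p_0T\ge16R$, the conditional probability of failure is at most $\pi:=2e^{-p_0T/8}<\frac12$. It is zero if $p_0=1$.

A successful period ends with $w_1,w_2\in[-3R,-R]$ and contains at least $8R$ positive shipments. The integer $-2(2R+w_1+w_2)$ lies in $[0,8R]$. Hold back exactly this many positive shipments of the period, and deliver everything else, including all older shipments. By (29), the next period begins with $w_0=2R$. This is the mirror image of the starting situation, so the construction repeats with the signs reversed. When a period fails, deliver everything and use zero delay from then on. No delay exceeds $2T-1$.

The expected number of successful periods is at least $(1-\pi)/\pi\ge\frac14e^{p_0D/16}$. Each contains at least $8R$ shipments. Each also begins with an unsettled step, since there $|y_i|\ge3R-\frac12>2$. ∎

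Hence every fixed law allowed by Procedure 1 is exponentially slow in $D$ on this network in the worst case, although it settles almost surely. Moreover, a ramp that reaches probability one at an integer $R\le D/32$ may never settle. The order $\beta=\Theta(D)$ of the ramp length in Procedure 2 therefore cannot be reduced.

### C. Test 3: Saturating normalizer with delay uncertainty

Take the cycle of four PPs $i\in\mathbb Z_4$, with route $i$ from PP $i$ to PP $i+1$ and $h^i=1/2$. For this gain, the compensator [1, (40), (41)] replaces the stock levels in (2) by

$$\hat x^i_I=w_i+\tfrac12\sum_{n=1}^{d_n}z_{i-1}(t-n),\qquad\hat x^i_O=w_i+\tfrac12\sum_{n=1}^{d_n-1}z_{i-1}(t-n). \tag{30}$$

The design condition [1, (47)] becomes $\delta\ge(3+\sqrt2)/2$. It is met by the normalizer [1, (33-c)] with unit gain, dead zone $9/4$ and saturation level $5/2$.

**Proposition 13**: Let $T\ge5$ be an integer. Let every actual delay be $2T$, and let the nominal delay be the upper bound $d_n=4T$. With the design above, and suitable shipments in transit at $t=0$, the closed loop follows a periodic trajectory on which $w_0-w_1$ oscillates between $\pm(T-2)$.

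**Proof**: Define $s:\mathbb Z\to\mathbb Z$ by

$$s(t)=\max\{2-T,\ \min\{t,\ T-2\}\}\quad(|t|\le T),\qquad s(t+2T)=-s(t).$$

Put $s_i(t)=s(t+iT)$ and $c=s_1$. Then $s_2=-s$ and $s_3=-c$, and $c(t)=\min\{T-|t|,\ T-2\}$ for $|t|\le T$. For all $t\in\mathbb Z$, set

$$z_i(t)=s_i(t+1)-s_i(t),\qquad2w_i(t)=s_{i-1}(t-2T)-s_i(t).$$

These sequences solve (1), with $x_I^i(t+1)=w_i(t)+z_{i-1}(t-2T)$ and $x_O^i(t+1)=w_i(t)-z_i(t)$. They also satisfy $w_0-w_1=c$. It remains to check that the controller produces this $z$.

Each $z_i$ sums to zero over $4T$ consecutive steps, so (30) gives

$$y_0(t)=\hat x^0_O-\hat x^1_I=c(t)-\tfrac12z_3(t)=\tfrac12\big(c(t)+c(t+1)\big).$$

Let $-T\le t<T$. If $2-T\le t<T-2$, then $z_0(t)=1$ and $y_0(t)\ge5/2$, so the actuator fires with probability one. Otherwise $z_0(t)=0$ and $0\le y_0(t)\le3/2$, which lies in the dead zone. The remaining times follow by antiperiodicity, and the remaining routes by shifting time by multiples of $T$. ∎

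The hypothesis of [1], read as convergence to the dead zone, thus fails for the normalizer (33-c), and the persistent imbalance is proportional to the delay. If the same law is multiplied by any constant in $(0,1)$, Propositions 5 and 7 show that the same system settles almost surely from the same initial state.

## VI. Conclusions

For independent, non-saturating ternary actuators, the matrix condition of [1] can be replaced by one strict scalar inequality per actuator, and the conclusion becomes almost sure settling. When the linear plant has no unit-circle eigenvalue other than 1, the condition is unaffected by delays satisfying (D). On connected manufacturing networks the critical dead zone is $1/2$. Knowledge of the delay affects the speed: a fixed memoryless law can need exponential time, a ramp tuned to $D$ achieves the optimal linear order, and one counter per route gives polynomial bounds without tuning.

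We have not decided the boundary case $\delta_k=1/2$, and we do not claim that the powers of $\Delta$ and $\varepsilon$ in (28) are optimal. Persistent external flows and buffer capacity constraints remain for future study.

## References

[1] K. Tsumura, B. M. Nguyen, H. Wakayama, and S. Hara, "Distributed stabilization by probability control for deterministic-stochastic large scale systems: Dissipativity approach," arXiv:2005.03193, 2020.

[2] J. C. Willems, "Dissipative dynamical systems, Parts I and II," *Arch. Rational Mech. Anal.*, vol. 45, 1972.

[3] W. M. Haddad and M. Lanchares, "Dissipativity theory for discrete-time nonlinear stochastic dynamical systems," *Int. J. Robust Nonlinear Control*, vol. 32, 2022.

[4] E. J. LoCicero, A. K. Strong, and L. J. Bridgeman, "Stochastic dissipativity for systems with probabilistic input delays," arXiv:2401.02569, 2024.

[5] A. Diwadkar and U. Vaidya, "Mean square synchronization in large scale nonlinear networks with uncertain links," arXiv:1409.3254, 2014.

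[6] C. De Persis and P. Frasca, "Robust self-triggered coordination with ternary controllers," arXiv:1205.6917, 2012.

[7] K. Tong, C. Grussler, and M. S. Chong, "Unimodal self-oscillations and their sign-symmetry for discrete-time relay feedback systems with dead zone," arXiv:2603.15393, 2026.

[8] A. Kashyap, T. Başar, and R. Srikant, "Quantized consensus," *Automatica*, vol. 43, 2007.

[9] F. Cedó, A. Cortés, A. Ripoll, M. A. Senar, and E. Luque, "The convergence of realistic distributed load-balancing algorithms," *Theory Comput. Syst.*, vol. 41, pp. 609–618, 2007.

[10] A. I. Rikos and C. N. Hadjicostis, "Distributed integer balancing under weight constraints in the presence of transmission delays and packet drops," arXiv:1907.04062, 2019.

[11] Z. Artstein, "Linear systems with delayed controls: A reduction," *IEEE Trans. Autom. Control*, vol. 27, 1982.

[12] H. P. Young, *Strategic Learning and Its Limits*. Oxford University Press, 2004.

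[13] J. R. Marden, G. Arslan, and J. S. Shamma, "Joint strategy fictitious play with inertia for potential games," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[14] R. Hannah and W. Yin, "On unbounded delays in asynchronous parallel fixed-point algorithms," arXiv:1609.04746, 2016.

[15] S. Fischer and B. Vöcking, "Adaptive routing with stale information," *Theoret. Comput. Sci.*, vol. 410, 2009.

[16] J. Håstad, T. Leighton, and B. Rogoff, "Analysis of backoff protocols for multiple access channels," *SIAM J. Comput.*, vol. 25, 1996.

[17] R. Durrett, *Probability: Theory and Examples*, 5th ed. Cambridge University Press, 2019, ch. 4.
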